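# Symmetry Breaking in Partially Observable Markov Decision Processes and its Value to Single Agents and Homogeneous Teams

Claude

*Autonomous unpublished manuscript*

## Abstract

Identical agents in distinct states lose nothing by sharing a policy when they can see the whole state. We ask how much they can lose when part of it is hidden. A memoryless policy that breaks a symmetry can use the symmetry as a memory, and we determine exactly what this memory is worth in episodic tasks. Under an equivalence relation it can imitate every finite-state controller. Under a group it attains, in the limit, exactly the reward of the controllers that satisfy one entropy inequality, a form of the second law of thermodynamics. In a two-bit recall task a homogeneous team scores $1/2$, and the limit for heterogeneous teams of any size is $0.8899\ldots$, although two bits of ordinary memory score $1$. We also prove that finite $p$-groups approach the limit in every task, while no class of groups obeying a common nontrivial law does.

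## 1. Introduction and Background

Zinkevich & Balch (2001) distinguish two types of symmetry in a Markov decision process (MDP), one given by an equivalence relation and one given by a group. They show that the first admits a symmetric optimal policy. They deduce that identical agents which are always in distinct states, such as physical robots, have a homogeneous optimal policy. They close by suggesting that partially observable MDPs (POMDPs) should behave similarly.

For policies that see the entire history, this suggestion has been borne out (Kang & Kim, 2012; Nguyen et al., 2023). The familiar failures of symmetric policies arise when agents in the same situation must act differently (Zinkevich & Balch, 2001; Emmons et al., 2022). The policies of Zinkevich and Balch, however, have no memory, and this allows another kind of failure. Robots with names can remember something by trading places. Robots without names cannot.

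How much are the names worth? We fix the reduced model of a task and find the largest long-run reward that breaking a symmetry can yield. Theorem 1 characterizes this reward by an entropy inequality. Theorem 2 identifies the tasks in which imposing symmetry is always safe. Theorem 3 shows how the answer depends on the group. Theorem 4 reduces it to a finite convex program for recall tasks, and separates the two types of symmetry by an unbounded factor. To our knowledge the question has not been studied before.

It is well known that memoryless policies can be poor (Singh, Jaakkola, & Jordan, 1994), and that they improve when allowed to write on their environment (Peshkin, Meuleau, & Kaelbling, 1999). A group supplies a memory that cannot be overwritten, so the closest technical work concerns the cost of erasure (Landauer, 1961). Our entropy difference is a version of the nonpredictive information of Still et al. (2012). Thompson et al. (2025) compute the energy needed to execute a given strategy, and Fiderer et al. (2025) study the work an agent can extract from its environment. Their agents have an external heat bath or battery. Wilming (2021) shows that entropy governs a single reversible transformation assisted by a suitably prepared catalyst.

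Here the system is finite and closed, runs forever under feedback, and may start in any state. We show that the entropy inequality is still sufficient, even when all updates must come from a $p$-group.

## 2. Partially Observable Markov Decision Processes

We begin by fixing notation. All sets of states, observations, actions and labels are finite. We write $H$ for entropy and $I$ for mutual information, using natural logarithms.

**Definition 1** *A **task** consists of a set of states $\mathcal S$, an observation function $\omega:\mathcal S\to\mathcal O$, a nonempty set of actions $\mathcal A(o)$ for each observation $o$, transition probabilities $T(s,a,s')$, rewards $R(s,a)$, and a **start state** $s_0$. No other state has the observation $\omega(s_0)$. From every state, however actions are chosen, the process later enters $s_0$ with probability one.*

Thus a task is an episodic POMDP which is played repeatedly.

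**Definition 2** *A **policy** $\sigma$ assigns to each observation $o$ a distribution on $\mathcal A(o)$. Its **average reward** from an initial state is the limit, as $t\to\infty$, of the expected mean of its first $t$ rewards.*

Every average reward is the expectation of $R$ under a stationary distribution of the resulting Markov chain. Conversely, every such expectation is a mixture of average rewards. We can therefore optimize over stationary distributions.

## 3. Symmetry Breaking in POMDPs

Consider two identical robots on two posts. They are shown a bit, the bit is hidden, and they are asked to report it. Suppose that the robots are made to trade posts when the bit shown is 1, and again when the answer given is 1. These rules treat the robots alike.

A homogeneous policy can only guess. Now consider the policy "answer 1 if robot 1 is on the second post." Each answer leaves robot 1 on the first post, so after the first episode every answer is right. The arrangement of the robots has no effect on rewards, but it stores the bit.

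To describe such situations in general, call $z=(\omega(s),a,\omega(s'))$ the **visible part** of a transition $(s,a,s')$.

**Definition 3** *A **cover** of a task consists of a set of **labels** $\mathcal M$ and a stochastic matrix $K_z$ on $\mathcal M$ for each $z$. It defines a POMDP with states $(s,m)$, observations $(\omega(s),m)$, rewards $R(s,a)$, and transition probabilities $T(s,a,s')K_z(m,m')$.*

*For a finite group $G$, a **$G$-cover** has $\mathcal M=G$ and $K_z(gm,gm')=K_z(m,m')$ for all $g\in G$. Equivalently, the label is multiplied on the right by a random element whose distribution $\kappa_z$ depends only on $z$.*

A cover is symmetric, in the sense of Zinkevich and Balch, under the equivalence relation that ignores labels. The task is its reduced model. A $G$-cover is also invariant under a group.

The product form is natural. Suppose $G$ acts by symmetries on a POMDP, and no element but the identity fixes an observation. Choosing one observation from each orbit puts the states in the form $\mathcal S\times G$. Our additional assumption is that the motion of the label depends only on the visible part of a transition. Otherwise the label could be a sensor which the reduced model lacks.

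**Definition 4** *$V_{sym}$ is the best average reward of a policy in the task itself. $V_{eq}$ is the supremum of the average reward over all covers, policies in them, and initial states. $V_G$ is the same supremum over $G$-covers, and $V_{grp}=\sup_G V_G$.*

A symmetric policy ignores the label, so in every cover the best one earns $V_{sym}$. Hence $V_{eq}-V_{sym}$ and $V_{grp}-V_{sym}$ are the worst-case losses from imposing the two types of symmetry. Clearly
$$V_{sym}\le V_{grp}\le V_{eq}.$$

A cover together with a policy is exactly a finite-state controller whose memory is the label. So $V_{eq}$ is the value of the task with unrestricted finite memory. The difficulty is to find $V_{grp}$.

**Definition 5** *A **regime** is a cover, a policy in it, and a stationary distribution of the resulting chain on $\mathcal S\times\mathcal M$. Let $(S,M),A,(S',M')$ be one stationary step, with visible part $Z=(O,A,O')$. The **reward** of the regime is $\rho=\mathbb E R(S,A)$, and its **erasure rate** is*
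$$D=H(M\mid Z)-H(M'\mid Z)=I(M';Z)-I(M;Z).$$

The two expressions agree because $M$ and $M'$ have the same distribution. The inequality $D\le0$ says that the memory knows no more about a step afterwards than it knew beforehand. A useful memory can satisfy it, because the memory helps to determine the action.

**Theorem 1** *For every task:*

a. *$V_{grp}$ is the supremum of $\rho$ over all regimes, in arbitrary covers, with $D\le 0$.*

b. *For every $\varepsilon>0$ there are an $n$, a $\mathrm{Sym}(n)$-cover, and a deterministic policy with average reward at least $V_{grp}-\varepsilon$ from every initial state. The policy depends on a permutation only through the image of 1.*

We prove this in the Appendix. The next two sections develop its consequences.

## 4. Restricting the Hypothesis Space

A learner who imposes a symmetry searches a much smaller set of policies. When can the reduced model certify that nothing has been lost? Although the two types of symmetry can cost very different amounts, they are harmless on the same tasks.

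**Theorem 2** *$V_{grp}=V_{sym}$ if and only if $V_{eq}=V_{sym}$, that is, if and only if finite memory is of no use in the task.*

The reason is that an agent can discard information through rare deviations from its best action. Deviating with probability $\delta$ costs $O(\delta)$ in reward but disposes of order $\delta\ln(1/\delta)$ in entropy.

The learner usually also knows something about the group. Theorem 1 uses large symmetric groups, and a solvable group cannot simulate these exactly, since its subgroups and quotients are solvable. One might therefore expect solvable symmetries to be cheaper to impose. In the worst case they are not.

**Definition 6** *A group obeys the **law** $w$, where $w$ is a nontrivial element of a free group, if every substitution of group elements into $w$ gives the identity.*

**Theorem 3**

a. *For every task and every prime $p$, the supremum of $V_G$ over finite $p$-groups $G$ is $V_{grp}$.*

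b. *For every law $w$ there is a task in which the supremum of $V_G$ over finite groups obeying $w$ is strictly less than $V_{grp}$.*

Thus symmetries built from nested two-way swaps can be as costly as any. Abelian groups fall short on some task, however large they are. So do groups of any fixed exponent, and solvable groups of any fixed derived length. Theorems 2 and 3 are proved in the Appendix.

## 5. Implications for Multiagent Systems

### 5.1 Teams as Covers

A team is *functionally homogeneous* if permuting the agents' states and actions preserves transitions and rewards (Zinkevich & Balch, 2001). Suppose that the $n$ agents of such a team are in distinct states. They see one another and share a partial view of an environment. Renaming them then fixes no observation. If the way they trade places depends only on what they see and do, the team is a $\mathrm{Sym}(n)$-cover of its nameless version.

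Conversely, every $\mathrm{Sym}(n)$-cover describes such a team. Put $n$ robots on $n$ posts, and let the label send each robot to its post. The robot on the first post chooses the action. The occupants of the posts are then rearranged by a permutation drawn from $\kappa_z$. Under a homogeneous policy, the action cannot depend on the arrangement.

Consequently $V_{grp}-V_{sym}$ is the exact worst-case loss from homogeneity over these teams. By Theorem 1.b, a name for just one robot is enough to approach it, and the team needs no special initial arrangement.

### 5.2 Recall Tasks

Theorem 1 involves controllers of unbounded size. For a basic family of memory problems, we can remove them from the formula.

**Definition 7** *In a **recall task**, each episode draws a cue $C$ and a query $Y$ from a fixed joint distribution. The four observations of the episode are a start signal, $C$, a waiting signal, and $Y$. There is a choice of action only at the last step, where an answer $A$ earns $r(C,Y,A)$.*

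For tasks with episodes of fixed length, we report values per episode. A **table** is a function assigning an answer to every query.

**Theorem 4** *In a recall task, $V_{grp}$ is the maximum of $\mathbb E\,r(C,Y,U(Y))$ over random tables $U$ which are conditionally independent of $Y$ given $C$ and satisfy*
$$I(U;C\mid Y)\le H(U(Y)\mid Y).$$

Proof: Take a regime in a $G$-cover. Let $M_0,\dots,M_4$ be the labels from one start state to the next. Then $M_0$ is independent of $(C,Y)$ and has the same distribution as $M_4$.

Each $K_z$ is doubly stochastic, and so cannot decrease entropy. The first two updates depend only on $C$, the third on $Y$, and the fourth on $(Y,A)$. Therefore $H(M_2\mid C,Y)\ge H(M_0)$, and
$$
\begin{aligned}
H(M_2\mid Y)&\le H(M_3\mid Y)\le H(M_3\mid Y,A)+H(A\mid Y)\\
&\le H(M_4)+H(A\mid Y).
\end{aligned}
$$
Subtracting gives $I(M_2;C\mid Y)\le H(A\mid Y)$.

Given $M_2$, sample the answer that would be given to each query, and call the resulting table $U$. Then $(C,Y,U(Y))$ is distributed as $(C,Y,A)$, and $U$ is conditionally independent of $Y$ given $C$. By data processing, $U$ satisfies the constraint.

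Conversely, given $U$, consider the controller whose memory is blank at the start. It samples $U$ on leaving the cue, keeps it, answers $A=U(Y)$, and returns to blank. Only the second and fourth steps contribute to $D$, so
$$4D=H(U\mid Y,A)-H(U\mid C)=I(U;C\mid Y)-H(A\mid Y)\le0.$$
Theorem 1 now applies. The maximum exists by compactness. ∎

As functions of the conditional distribution of $U$ given $C$, the left side of the constraint is convex and the right side is concave. So this is a finite convex program. The left side is the rate expression of Wyner & Ziv (1976). A constraint of similar form governs communication through actions in repeated games (Gossner, Hernández, & Neyman, 2006).

### 5.3 Separating the Two Types of Symmetry

Let the cue be $k$ independent uniform symbols from an alphabet of size $q\ge2$. The query is an independent uniform position, and the reward is 1 for reporting the symbol in that position. Clearly $V_{sym}=1/q$ and $V_{eq}=1$. Define
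$$d(v)=v\ln(qv)+(1-v)\ln\frac{q(1-v)}{q-1}.$$
This function is convex on $[0,1]$, and increases from $0$ to $\ln q$ on $[1/q,1]$.

**Corollary 1** *In this task, $V_{grp}$ is the solution $v\ge1/q$ of $k\,d(v)=\ln q$.*

Proof: Suppose $U(y)=C_y$ with probability $v_y$, and let $v$ be the mean of the $v_y$. Independence of the symbols, Fano's inequality, and convexity give
$$I(U;C)\ge\sum_y I(U(y);C_y)\ge\sum_y d(v_y)\ge k\,d(v).$$
Also $H(U(Y)\mid Y)\le\ln q$. All of these inequalities are equalities when each symbol is independently kept with probability $v$, and otherwise replaced by a uniformly chosen different symbol. Apply Theorem 4. ∎

The displayed inequality is the one used for random access codes (Ambainis et al., 2002), where the size of the message is limited. Here the memory is arbitrarily large, and the limit comes from the size of the answer.

| Task | $V_{sym}$ | $V_{grp}$ | $V_{eq}$ |
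|---|---|---|---|
| one bit | $1/2$ | $1$ | $1$ |
| two bits | $1/2$ | $0.8899\ldots$ | $1$ |
| $k$ symbols, limit as $q\to\infty$ | $0$ | $1/k$ | $1$ |

Both $V_{grp}/V_{sym}$ and $V_{eq}/V_{grp}$ are therefore unbounded.

Two robots can recall one bit perfectly, because giving the answer also clears it. No number of robots can keep recalling two bits, because the bit that was not requested is never cleared. Extra actions, such as voluntarily trading posts, would change the task. Theorem 1 accounts for them through the information they add to $Z$.

## 6. Conclusions and Future Work

Distinct states remove the need to break ties between agents, but under partial observation they do not make a memoryless homogeneous policy optimal. The worst-case loss is the value of arbitrary finite memory for an equivalence symmetry. For a group symmetry it is the value of memory with nonpositive erasure rate.

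This difference belongs to the long run. With discounting and a known initial label, the two types have the same supremum. Appending $z$ to a history of bounded length is injective and so extends to a permutation, which lets a group record arbitrarily long initial histories.

Several questions remain open. We do not know how quickly $V_{\mathrm{Sym}(n)}$ converges, or exactly which classes of groups approach $V_{grp}$ in every task. Our proof also uses the return to a visible start state. Without it, the deviations that discard information might be irrecoverable.

## Appendix

We first put a regime into a convenient form, and then make its updates doubly stochastic. This gives Theorems 1 and 2. We then turn to Theorem 3.

We use two standard facts. By Birkhoff's theorem, every doubly stochastic matrix is a mixture of permutation matrices. Also, if a finite Markov chain has a single recurrent class and stationary distribution $\mu$, then for every function $f$ there is a solution $\psi$ of **Poisson's equation** (Puterman, 1994):
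$$f(x)+\mathbb E[\psi(X')\mid X=x]-\psi(x)=\mathbb E_\mu f\quad\text{for all }x.$$

**Lemma 1**

a. *For every regime there is one with a deterministic policy, the same reward, and erasure rate $D-H(A\mid O,M)$.*

b. *Every convex combination of the pairs $(\rho,D)$ of two regimes is the pair of a regime. Its policy is deterministic if both original policies are.*

c. *For every regime there is one with the same policy and reward, no larger erasure rate, and a single recurrent class.*

Proof: For (a), store the next action in the label. On a transition ending in observation $o'$, draw $m'$ as before and then draw $a'$ from $\sigma(o',m')$. The new policy plays the stored action, or a fixed action if the stored one is unavailable. The distribution of $(S,(M,A))$ is stationary. Since $A$ is part of $Z$, we have $H(M,A\mid Z)=H(M\mid Z)$. On the other hand,
$$H(M',A'\mid Z)=H(M'\mid Z)+H(A'\mid O',M'),$$
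and the last term is $H(A\mid O,M)$ by stationarity.

For (b), take the disjoint union of the label sets and mix the stationary distributions. Let $F$ indicate the part in which the label lies. It never changes, so the chain rule gives $D=H(M\mid Z,F)-H(M'\mid Z,F)$. This is the required mixture of erasure rates, and the rewards mix in the same way.

For (c), let $\nu$ be the distribution of $M$ given $S=s_0$. Whenever $z$ ends in $\omega(s_0)$, draw the new label independently from $\nu$. The old distribution is still stationary, and the joint distribution of $(S,M,A,S')$ is unchanged. On the event $S'=s_0$, the conditional entropy of $M'$ given $Z$ was at most $H(\nu)$ and now equals it. Thus $D$ does not increase. Any $(s_0,m)$ with $\nu(m)>0$ can now be reached from every state, so there is one recurrent class. ∎

The next construction keeps discarded information in an integer $j$, and takes it out again when random choices are needed. This idea comes from information batteries (Faist et al., 2015) and from bits-back coding with asymmetric numeral systems (Duda, 2009; Townsend, Bird, & Barber, 2019). Our integer is bounded and nothing outside the system can reset it, so it must recover from overflow by itself.

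**Lemma 2** *Suppose a regime has $D<0$ and a single recurrent class. There are a $\beta>0$ and, for each $J$, a cover with labels $\mathcal M\times\{1,\dots,J\}$ and doubly stochastic matrices, in which the policy $(o,(m,j))\mapsto\sigma(o,m)$ has average reward $\rho+O(J^{-\beta})$ from every initial state.*

Proof: Let $L^0_z(m\mid m')$ be the conditional distribution of $M$ given $Z=z$ and $M'=m'$, chosen arbitrarily when this event has probability zero. Then
$$\mathbb E\ln\frac{K_Z(M,M')}{L^0_Z(M\mid M')}=H(M\mid M',Z)-H(M'\mid M,Z)=D.$$
Define
$$L_z=(1-2\eta)L^0_z+\frac{\eta}{|\mathcal M|},\qquad \lambda=\frac{K_z(m,m')}{L_z(m\mid m')}.$$
Fix $\eta>0$ small enough that the stationary mean of $\ln\lambda$ is still negative. Every entry of $L_z$ is positive, and $\sum_m L_z(m\mid m')=1-\eta$.

*The cover.* Given $z$ and the label $(m,j)$, draw $m'$ from $K_z(m,\cdot)$. Draw $u$ uniformly from $(j-1,j]$, and put $j'=\lceil\lambda u\rceil$. If $j'\le J$, move to $(m',j')$. Otherwise we say that the step **overflows**.

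The values of $u$ leading to a given $j'$ lie in an interval of length $1/\lambda$. So the steps without overflow contribute to column $(m',j')$ a total of at most
$$\sum_{m:\,K_z(m,m')>0}\frac{K_z(m,m')}{\lambda}\le1-\eta.$$
Each column therefore falls short of 1 by a deficit in $[\eta,1]$. The sum of these deficits equals the sum of the overflow probabilities of all rows.

On an overflow, choose the new label with probability proportional to its deficit. This makes the matrix doubly stochastic. It also ensures that an overflow lands on each label with probability at least $\eta/(|\mathcal M|J)$.

*The drift.* Consider the process in which $j$ has no upper limit. It agrees with the cover until the first overflow, and its component $X=(S,M)$ is the original chain. Solve Poisson's equation for $f(x)=\mathbb E[\ln\lambda\mid X=x]$. Then $\ln\lambda+\psi(X')-\psi(X)$ has the same negative conditional mean at every state, and it takes finitely many values. Hence there are $\beta,\theta\in(0,1)$ with
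$$\mathbb E[\lambda^\beta e^{\beta\psi(X')}\mid X=x]\le\theta e^{\beta\psi(x)}\quad\text{for all }x.$$

Since $(j')^\beta\le(\lambda j+1)^\beta\le\lambda^\beta j^\beta+1$, the quantity $W=j^\beta e^{\beta\psi(X)}$ satisfies $\mathbb E[W'\mid X,j]\le\theta W+\max e^{\beta\psi}$. Iterating gives
$$\mathbb E j_t^\beta\le c(\theta^t j_0^\beta+1)$$
for a constant $c$.

Suppose $j_0\le\delta J$. By Markov's inequality, the probability of an overflow within $\tau$ steps is at most
$$\frac{c\,\delta^\beta}{1-\theta}+\frac{c\,\tau}{J^\beta}.$$
Fix $\delta\in(0,1)$ so that the first term is at most $1/4$, and put $\tau=\lfloor J^\beta/(4c)\rfloor$. The probability is then at most $1/2$.

*Overflows are rare.* For large $J$, an overflow lands at $j\le\delta J$ with probability at least $\eta\lfloor\delta J\rfloor/J\ge\eta\delta/2$. So with probability at least $\eta\delta/4$ it is followed by $\tau$ steps without overflow.

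Take any stationary distribution of the new chain, and let $\pi$ be its probability of overflow per step. The events "step $t$ overflows and the next $\tau$ steps do not" are disjoint for $t=1,\dots,\tau$. Therefore $\tau\pi\eta\delta/4\le1$, and $\pi=O(J^{-\beta})$.

*The reward.* Now let $\psi$ solve Poisson's equation for the expected one-step reward in the original chain. In the new stationary chain, let $\tilde X$ consist of $S'$ and the proposed $m'$. It equals the actual $X'$ unless the step overflows. By stationarity,
$$|\mathbb ER-\rho|=|\mathbb E\psi(X)-\mathbb E\psi(\tilde X)|=|\mathbb E\psi(X')-\mathbb E\psi(\tilde X)|\le2\pi\max|\psi|.$$
This holds for every stationary distribution, and hence for every initial state. ∎

Proof of Theorem 1: In a $G$-cover each $K_z$ is doubly stochastic. Thus $H(M'\mid Z=z)\ge H(M\mid Z=z)$, and every regime in a $G$-cover has $D\le0$. This proves one inequality in (a).

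If no state with a choice of actions can be reached from $s_0$, all regimes have the same reward and the rest is trivial. Otherwise, consider a shortest path from $s_0$ to such a state. All actions along it are forced, so that state has positive stationary probability under every policy in the task. Applying Lemma 1.a to the uniformly random policy therefore gives a deterministic regime with $D<0$.

Now take any regime with $D\le0$, and make it deterministic by Lemma 1.a. Mix in a small amount of the regime just found, using Lemma 1.b, and then apply Lemma 1.c. The result satisfies the hypotheses of Lemma 2, and its reward is as close as we like to the original reward.

Lemma 2 gives a doubly stochastic cover, with labels which we number $1,\dots,n$. In it a deterministic policy earns nearly that reward from every initial state. By Birkhoff's theorem, each matrix of this cover is the mean of a distribution $\kappa_z$ on $\mathrm{Sym}(n)$. In the corresponding $\mathrm{Sym}(n)$-cover, the image of 1 moves exactly as the label did. This proves the other inequality in (a), and (b). ∎

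Proof of Theorem 2: It suffices to show that $V_{eq}>V_{sym}$ implies $V_{grp}>V_{sym}$. Take a regime with reward $V_{sym}+\Delta$, where $\Delta>0$, and erasure rate $D_1$. By Theorem 1 we may assume $D_1>0$.

Each policy in the task has a unique stationary distribution. This distribution solves a nonsingular linear system, so it depends smoothly on the policy. In particular an optimal policy exists. Mix it at every observation with the uniform policy, giving the latter weight $\delta$. The resulting reward is at least $V_{sym}-O(\delta)$.

Since $\Delta>0$, a state with a choice of actions is reachable. As in the preceding proof, some such state has positive stationary probability under every policy, and by compactness this probability is bounded away from zero. Each action there has probability at least a constant times $\delta$. Hence $H(A\mid O)\ge c\delta\ln(1/\delta)$ for a constant $c>0$ and all small $\delta$. Lemma 1.a turns the mixed policy into a regime with $D\le-c\delta\ln(1/\delta)$.

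Combine the two regimes by Lemma 1.b, giving the first one the weight
$$\alpha=\frac{c\delta\ln(1/\delta)}{2D_1}.$$
For small $\delta$ we have $\alpha\le1/2$, so the combination has $D\le0$. Its reward is at least $V_{sym}+\alpha\Delta-O(\delta)$, which exceeds $V_{sym}$ for small $\delta$. Apply Theorem 1. ∎

For Theorem 3.a we need a $p$-group to imitate another group on most of its elements. The following lemma is a weak containment statement for actions of a free group (Kechris, 2012; Abért & Elek, 2012), and may be known in that language. We prove it directly.

**Lemma 3** *Let the finite group $Q$ be generated by its elements of order $p$. Let $g_1,\dots,g_r\in Q$ and $\zeta>0$. There are a finite $p$-group $P$, elements $h_1,\dots,h_r\in P$, and a function $\phi:P\to Q$ such that, for all but a fraction $\zeta$ of the $x\in P$, we have $\phi(xh_i)=\phi(x)g_i$ for every $i$.*

Proof: Let $|g|$ be the least length of an expression for $g$ as a product of elements of order $p$. This length is invariant under conjugation and is at most $|Q|$.

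We first work with a finite set $\Omega$, permutations $h_i$ of $\Omega$ which generate a $p$-group, and a function $\phi:\Omega\to Q$. Define the defects and their mean total length by
$$e(x,i)=\phi(x)\,g_i\,\phi(xh_i)^{-1},\qquad E=\frac1{|\Omega|}\sum_{x,i}|e(x,i)|.$$
Initially $\Omega$ is a single point.

Suppose $E>0$. At least $E|\Omega|/|Q|$ pairs $(x,i)$ have a nontrivial defect. Choose a shortest expression for each, and let $b$ be the most frequent last letter. Put $c(x,i)=b$ for the pairs whose expression ends in $b$, and $c(x,i)=1$ for all other pairs. On $\Omega'=\langle b\rangle\times\Omega$ define
$$(y,x)h_i'=(y\,c(x,i),\,xh_i),\qquad \phi'(y,x)=y\,\phi(x).$$

The permutations $h_i'$ lie in the wreath product of a cyclic group of order $p$ with a $p$-group, so they generate a $p$-group. The new defect is
$$y\,e(x,i)\,c(x,i)^{-1}y^{-1}.$$
Its length is one less than before if $c(x,i)=b$, and is unchanged otherwise. Thus $E'\le(1-|Q|^{-2})E$. Repeat until $E\le\zeta$.

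Finally, let $P$ be the group generated by the $h_i$. If $x_0\in\Omega$ and $x\in P$ are independent and uniform, then $x_0x$ is uniform on $\Omega$. So for some $x_0$, the function $x\mapsto\phi(x_0x)$ on $P$ has mean total defect length at most $\zeta$. ∎

Proof of Theorem 3.a: Fix $\varepsilon>0$, and take the cover and policy of Theorem 1.b. Embed $\mathrm{Sym}(n)$ in an alternating group $Q$ of degree at least $\max(n+2,p,5)$. This group is simple and has an element of order $p$, so such elements generate it.

Write each element of $Q$ as $tg$, where $t$ is a chosen left coset representative and $g\in\mathrm{Sym}(n)$. Keep the same $\kappa_z$, and let the policy read $g$. This gives a policy $\sigma$ in a $Q$-cover with average reward at least $V_{grp}-\varepsilon$ from every state. Choose $\ell_0$ so that, for every $\ell\ge\ell_0$ and every initial state, its first $\ell$ steps earn at least $\ell(V_{grp}-2\varepsilon)$ in expectation.

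Apply Lemma 3 to a list $g_1,\dots,g_r$ of all elements of $Q$, and define a $P$-cover as follows. At each step, independently with probability $\xi$, **shuffle** the label by multiplying it by a uniform element of $P$. Otherwise draw $g_i$ from $\kappa_z$ and multiply by $h_i$. Use the policy $(o,x)\mapsto\sigma(o,\phi(x))$.

Shuffles divide time into segments with independent geometric lengths of mean $1/\xi$. Condition on the past and on the length $\ell$ of a segment following a shuffle. The first label $x$ of the segment is uniform. Except for a fraction at most $\ell r^\ell\zeta$ of the $x$, we have
$$\phi(xh_{i_1}\cdots h_{i_t})=\phi(x)g_{i_1}\cdots g_{i_t}$$
for every sequence of indices of length $t\le\ell$. For those $x$, the segment reproduces the $Q$-cover exactly, whatever actions the policy takes.

With $R_{max}=\max|R|$, the expected reward of the segment is therefore at least
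$$\ell(V_{grp}-2\varepsilon)-2R_{max}\ell_0-2R_{max}\,\ell\min(1,\ell r^\ell\zeta).$$
For fixed $\xi$, the expectation of the last term over $\ell$ tends to zero with $\zeta$, by dominated convergence. By the law of large numbers over segments, the average reward is at least
$$V_{grp}-2\varepsilon-2R_{max}\ell_0\xi-o(1)\quad\text{as }\zeta\to0.$$
Choose $\xi$ small, and then $\zeta$. ∎

Proof of Theorem 3.b: Let $w$ have $r$ variables and length $|w|$. Free groups are residually finite, so there are a finite group $Q$ and elements $g_1,\dots,g_r$ with $g_*=w(g_1,\dots,g_r)\ne1$. Put $g_0=1$.

An episode of our task shows a start signal, a uniform cue $C\in Q$, a waiting signal, an independent uniform index $Y\in\{0,\dots,r\}$, and a prompt. The only choice is an answer $A\in Q$ at the prompt. It earns 1 if it equals $B=Cg_Y$. The group $Q$ attains the value 1: multiply the label by $C$ and then by $g_Y$, answer with the label, and multiply by $A^{-1}$.

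Suppose that $G$ obeys $w$, and that a regime in a $G$-cover errs with probability at most $\varepsilon$. Below, $o(1)$ denotes a quantity tending to zero with $\varepsilon$, uniformly in $G$ and in the regime.

Let $M_0$, $M_1$ and $M_2$ be the labels at the start, the waiting signal and the prompt. Then $M_2=M_1\Gamma$, where $\Gamma$ is a random element of $G$ and $(Y,\Gamma)$ is independent of $(C,M_1)$. Updates do not decrease entropy, and the next starting label is distributed as $M_0$. Hence
$$
\begin{aligned}
H(M_2\mid C,Y,\Gamma)&=H(M_1\mid C)\ge H(M_0)\\
&\ge H(M_2\mid A)\ge H(M_2)-\ln|Q|.
\end{aligned}
$$
Fano's inequality gives $H(M_2\mid B)\le H(M_2)-\ln|Q|+o(1)$. Since $B$ is a function of $(C,Y)$, it follows that
$$I(M_2;C,Y,\Gamma\mid B)=o(1).$$

Let $\mu_c$ be the distribution of $M_1$ given $C=c$, and $\nu_b$ that of $M_2$ given $B=b$. Write $\mu h$ for a right translate and $\|\cdot\|$ for total variation distance. Pinsker's inequality gives $\mathbb E\|\mu_C\Gamma-\nu_{Cg_Y}\|=o(1)$. The cue and index are uniform on fixed sets, and $C$ is independent of $(Y,\Gamma)$. So for each $i$ there is an $h_i\in G$ with
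$$\|\mu_ch_i-\nu_{cg_i}\|=o(1)\quad\text{for all }c\in Q.$$

Put $f_i=h_ih_0^{-1}$. Translation preserves distance, so $\|\mu_cf_i-\mu_{cg_i}\|=o(1)$ for all $c$. The same then holds with $f_i^{-1}$ and $g_i^{-1}$. Applying these estimates along the $|w|$ letters of $w$ gives
$$\|\mu_1\,w(f_1,\dots,f_r)-\mu_{g_*}\|=o(1).$$
Because $G$ obeys $w$, this says that $\|\mu_1-\mu_{g_*}\|=o(1)$.

However, when $Y=0$ the answer is generated from $M_1$ alone, and it equals the cue with probability $1-o(1)$ for each cue. Since $g_*\ne1$, this forces $\|\mu_1-\mu_{g_*}\|=1-o(1)$. The two estimates conflict for small $\varepsilon$. Thus the error probability is bounded below by a positive constant independent of $G$. ∎
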